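# An Exponential Forgetting Approach for Robust Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the linear filter with the smallest worst case Euclidean error for a time-invariant system whose noise lies in an ellipsoid at each time step. For fixed dimensions and horizon $T$, Shtern and Ben-Tal obtain a $\sqrt{2/\pi}$-approximation of this filter by solving a semidefinite relaxation to accuracy $\epsilon$ in $O(T^{3.5}\log(1/\epsilon))$ operations. We show that the unrelaxed problem can be solved within a factor $1+\epsilon$ in $(T+\log(1/\epsilon))^{O(r)}$ operations, where $r$ is the state dimension. Suppose further that the system is detectable, has nonzero system noise, and has no uncontrollable eigenvalue on the unit circle. Then every optimal filter forgets the past exponentially fast, and the horizon drops out of the complexity. A filter that is within $1+\epsilon$ of the best linear filter at all times is computed in $(\log(1/\epsilon))^{O(r)}$ operations, and it runs in $O(\log(1/\epsilon))$ operations per step. The relaxation itself is then solved in $O(\log^{2.5}(1/\epsilon))$ operations. The constants in these bounds depend on the system.

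**Keywords** Robust Optimization · Semidefinite Programming · Minimax Filtering · Rolling Horizon

**Mathematics Subject Classification** 90C47 · 90C22 · 93C05

## 1 Introduction

A tracker must report the state of a target at every time step, for as long as the target is in view. It is therefore judged both by its error and by how its computational cost grows with time. The standard model is the *dynamic linear system*

$$x_t=Fx_{t-1}+Ga_t,\qquad y_t=Hx_t+v_t, \tag{1}$$

with state $x_t\in\mathbb R^r$, output $y_t\in\mathbb R^q$, system noise $a_t\in\mathbb R^{\tilde r}$ and measurement noise $v_t\in\mathbb R^q$. For white noise the Kalman Filter (KF) is the best linear filter. For bounded and possibly adversarial noise the natural measure is the worst case error. Classical methods for such noise propagate an outer ellipsoid [5,20] or minimize an upper bound on the peak error [1].

Shtern and Ben-Tal [21] keep a separate ellipsoidal bound for each noise vector, and ask for the linear filter with the least worst case Euclidean error at time $T$. They call this problem (P). Since evaluating the worst case is NP-hard in general, they pass to a *semidefinite relaxation* (SDR). For fixed dimensions, their Theorem 1 solves the SDR in $O(T^{3.5}\log(1/\epsilon))$ operations. Their Proposition 1, which rests on Nesterov's bound [14], shows that the resulting error is at most $\sqrt{\pi/2}\approx1.25$ times the optimum. They also propose a rolling horizon filter with fixed cost per step, whose loss is studied numerically.

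Faster methods are available for *structured conic programs*. Riccati recursions [17] and chordal decompositions [24] give interior point iterations of linear cost, and programs of bounded treewidth can be solved in nearly linear time [8,12]. Applied to a sparse reformulation of the SDR, such methods still need time at least linear in $T$, and they leave the approximation ratio unchanged.

The *worst case of a given filter* is the radius of a Minkowski sum of ellipsoids. When the ellipsoids are segments, this radius is found in fixed dimension by enumerating the vertices of a zonotope [9]. Under the Exponential Time Hypothesis the exponent of the running time cannot be $o(r)$ [7]. For general ellipsoids there is no finite list of vertices. Approximation schemes based on nets (see [7]) or on sums of algebraic functions [22] have costs polynomial in $1/\epsilon$.

*Limited memory* has been studied in several settings. In $\ell_1$-optimal filtering [23] the error is measured coordinatewise, so the problem splits into scalar problems whose costs are additive in time. Truncation bounds in system level synthesis [3] are expressed through the decay rate of the optimal response. Windowed set-valued estimators are known to have bounded error [6]. We know of no earlier decay estimate for the optimal solutions of (P), whose cost is not additive in time.

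In this paper we improve both the approximation ratio and the running time of [21], with the dimensions fixed as they are there. The main result is Theorem 1.

- For every system, (P) itself is solved within a factor $1+\epsilon$ in $(T+\log(1/\epsilon))^{O(r)}$ operations.
- Suppose that $G\ne0$, that $(F,H)$ is detectable, and that $(F,G)$ has no uncontrollable eigenvalue on the unit circle. Then (P) is solved within $1+\epsilon$ for all horizons together in $(\log(1/\epsilon))^{O(r)}$ operations. The SDR is solved for any horizon in $O(\log^{2.5}(1/\epsilon))$ operations. The constants depend on the system, and the filter is returned in rolling horizon form.

Under the same conditions, a window of length $O(\log(1/\epsilon))$ also suffices for a set-valued estimator to compete with all nonlinear filters. Finally, we show that the SDR filter can lose a factor arbitrarily close to $\sqrt{\pi/2}$ as the dimension grows. The better ratio therefore cannot come from a sharper analysis of the SDR.

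Sect. 2 formulates the problem in terms of an adjoint system, and Sect. 3 computes the worst case without relaxation. Sect. 4 contains the main theorem, the forgetting estimate behind it, and the nonlinear extension. Sect. 5 gives examples. Interior point details are in Appendix A.

We write $A'$ for the transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $|A|$ for the Frobenius norm. Thus $|AB|\le|A|\,\|B\|$. An *operation* is an arithmetic operation, square root or comparison on real numbers. The dimensions $r,q,\tilde r$ are constants, and $0<\epsilon\le1/2$. The constant in an exponent $O(r)$ is absolute.

## 2 Problem Formulation

After rescaling the noise and the output, and subtracting the free response of the initial estimate, the uncertainty set of [21] becomes

$$\|a_t\|\le1,\qquad \|v_t\|\le1,\qquad x_0=\sum_{i=1}^pB_ib_i,\quad\|b_i\|\le1, \tag{2}$$

where $B=[B_1,\dots,B_p]$ is a nonsingular $r\times r$ matrix. Up to time $T$ there are $m=2T+p$ uncertain blocks. We stack them in a vector $\chi=[\chi_1;\dots;\chi_m]\in\mathbb R^n$, where $r\le n=O(T)$, and put $\Omega=\{\chi:\|\chi_i\|\le1\text{ for all }i\}$.

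In [21] the estimate is $\hat x_T=F\hat x_{T-1}+k_T+\sum_{t\le T}K_T^tz_t$, where $z_t=y_t-HF\hat x_{t-1}$ are the purified outputs. Whatever the earlier gains are, the map from $(y_t)$ to $(z_t)$ is affine with a unit lower triangular matrix. Hence $\hat x_T$ ranges over all affine functions of the outputs, a familiar property of purified outputs [4]. The constant term can be dropped by symmetry [21, Proposition 2]. We therefore describe a filter by $L=(L_0,\dots,L_{T-1})$, where

$$\hat x_T=\sum_{k=0}^{T-1}L_ky_{T-k}.$$

In particular, the optimal error at time $T$ does not depend on the earlier gains. The gains $K_T^t$ can be recovered from $L$ and the data of [21] by a triangular substitution in $O(T^2)$ operations. They are not needed to run the filter, and we do not compute them.

We use the classical duality between estimation and control. An *adjoint trajectory* consists of matrices $\lambda_0,\dots,\lambda_T\in\mathbb R^{d\times r}$ and $\ell_0,\dots,\ell_{T-1}\in\mathbb R^{d\times q}$ such that

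$$\lambda_{k+1}=(\lambda_k-\ell_kH)F. \tag{3}$$

Substituting (1) into $\lambda_kx_{T-k}-\ell_ky_{T-k}$ and summing over $k<s$ gives, for $s\le T$,

$$\lambda_0x_T-\sum_{k<s}\ell_ky_{T-k}=\lambda_sx_{T-s}+\sum_{k<s}\big[(\lambda_k-\ell_kH)Ga_{T-k}-\ell_kv_{T-k}\big]. \tag{4}$$

A filter $L$ defines the adjoint trajectory $(\Lambda_k,L_k)$ with $\Lambda_0=I$. By (4), its error is $x_T-\hat x_T=E(L)\chi$, where $E(L)=[A_1,\dots,A_m]$ is affine in $L$ and has the blocks

$$\Lambda_TB_i\quad(1\le i\le p),\qquad(\Lambda_k-L_kH)G,\quad-L_k\quad(0\le k<T). \tag{5}$$

The optimal robust linear filter problem and its relaxation are

$$\min_L\ \psi_T(L),\qquad\psi_T(L)=\max_{\chi\in\Omega}\|E(L)\chi\|, \tag{P}$$

$$\min_L\ \psi_T^{SDP}(L),\qquad\psi_T^{SDP}(L)^2=\max\{\operatorname{Tr}(E(L)\mathcal XE(L)'):\mathcal X\succeq0,\ \operatorname{Tr}\mathcal X_{ii}\le1\}, \tag{SDR-P}$$

where $\mathcal X_{ii}$ are the diagonal blocks of $\mathcal X$.

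**Definition 1** *A filter is $\epsilon$-optimal for one of these problems if its objective value is at most $1+\epsilon$ times the optimal value.*

Both objectives have the same form. For $E=[A_1,\dots,A_m]\in\mathbb R^{r\times n}$ let

$$\Psi_d(E)=\max\Big\{\sum_{i=1}^m|UA_i|:U\in\mathbb R^{d\times r},\ |U|=1\Big\}. \tag{6}$$

**Lemma 1** *We have $\psi_T(L)=\Psi_1(E(L))$ and $\psi_T^{SDP}(L)=\Psi_r(E(L))$. Each $\Psi_d$ is a norm, and*

$$|E|/\sqrt r\le\Psi_d(E)\le\sqrt m\,|E|. \tag{7}$$

*Proof* For the first identity, write $\|E\chi\|=\max_{\|u\|=1}u'E\chi$ and maximize over each $\chi_i$.

For the second, write $\mathcal X=ZZ'$ with $Z=[Z_1;\dots;Z_m]\in\mathbb R^{n\times n}$ and $|Z_i|\le1$. The quantity $|EZ|$ is the maximum of $\operatorname{Tr}(UEZ)$ over $U\in\mathbb R^{n\times r}$ with $|U|=1$. Maximizing over each $Z_i$ gives $\psi_T^{SDP}=\Psi_n$. The sum in (6) depends only on $U'U$, so $\Psi_n=\Psi_r$.

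Finally, $|UE|\le\sum_i|UA_i|\le\sqrt m\,|UE|$, and $\max_{|U|=1}|UE|=\|E\|$ lies between $|E|/\sqrt r$ and $|E|$. This gives (7). Being a maximum of seminorms that satisfies (7), $\Psi_d$ is a norm. □

The matrices $-L_k$ are blocks of $E(L)$, so (7) shows that both problems attain their minima.

## 3 Worst Case Computation

Computing $\Psi_1$ means maximizing a sum of $m$ square roots of quadratic forms in $r$ variables. Eliminating the roots can produce degree exponential in $m$. We instead replace them by a rational function, using a dyadic variant of Newman's construction [15].

**Lemma 2** *Let $N\ge2$ be even, and let*

$$P(x)=\prod_{j=0}^N(x+2^{-j})^N,\qquad R(x)=x\,\frac{P(x)-P(-x)}{P(x)+P(-x)}.$$

*Then $R$ is a quotient of even polynomials of degree at most $N(N+1)$, its denominator is positive on $\mathbb R$, and $0\le x-R(x)\le2^{-N}$ on $[0,1]$.*

*Proof* The claims on parity and degree are immediate. The denominator is positive because $P\ge0$ on $\mathbb R$ and $P>0$ on $[0,\infty)$.

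For $x\in[0,1]$ the ratio $t=P(-x)/P(x)$ lies in $[0,1]$, and
$$0\le x-R(x)=\frac{2xt}{1+t}\le\min\{x,2t\}.$$
This settles the case $x\le2^{-N}$. Otherwise $2^{-j-1}\le x\le2^{-j}$ for some $0\le j<N$. The $j$th factor of $t$ is then at most $3^{-N}$ and the others are at most one. Hence $2t\le2\cdot3^{-N}\le2^{-N}$. □

We use the following theorem of Renegar [18, Theorem 1.1]. Whether $k$ polynomial inequalities of degree at most $D\ge2$ in $r$ real variables have a common solution can be decided in $(kD)^{O(r)}$ operations.

**Proposition 1** *Given $E\ne0$ and $0<\delta\le1/2$, one can compute $\chi\in\Omega$ and $u$ with $\|u\|\le1$ such that $u'E\chi\ge(1-\delta)\Psi_1(E)$, in $(n+\log(1/\delta))^{O(r)}$ operations.*

*Proof* Scale so that $|E|=1$. Let $N$ be the least even integer for which $\eta=2^{-N}$ satisfies $3m\eta\le\delta/\sqrt r$. Put
$$h(u)=\sum_i\|A_i'u\|,\qquad g(u)=\sum_iR(\|A_i'u\|).$$
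By Lemma 2, $0\le h-g\le m\eta$ on the unit ball. The numerator and denominator of $R$ are even, so $g=g_1/g_2$, where $g_1,g_2$ are polynomials in $u$ of degree at most $mN(N+1)$ and $g_2>0$. Their coefficients are computed within the stated bound.

For a box $Q$ and a number $\tau$, Renegar's theorem decides the feasibility of
$$u\in Q,\qquad u'u\le1,\qquad g_1(u)\ge\tau g_2(u).$$
Start with $Q=[-1,1]^r$. Bisection on $[0,m]$ finds a feasible $\tau\ge\max_{\|u\|\le1}g(u)-\eta$. Keep this $\tau$, and repeatedly halve the longest side of $Q$, retaining a feasible half, until the diameter of $Q$ is at most $\eta$. Altogether this takes $O(N)$ feasibility tests.

Let $u$ be the projection of the center of $Q$ onto the unit ball. It lies within $\eta$ of a feasible point. Since $h$ is $m$-Lipschitz,
$$h(u)\ge\tau-m\eta\ge\Psi_1(E)-3m\eta\ge(1-\delta)\Psi_1(E),$$
where the last step uses (7). Take $\chi_i=A_i'u/\|A_i'u\|$, or $\chi_i=0$ if $A_i'u=0$. Then $u'E\chi=h(u)$. □

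**Proposition 2** *Let $\mathcal A$ be an affine subspace of $\mathbb R^{r\times n}$, given by a point and a basis, and let $\psi^*=\min_{\mathcal A}\Psi_1$. A matrix $E\in\mathcal A$ with $\Psi_1(E)\le(1+\epsilon)\psi^*$ can be computed in $(n+\log(1/\epsilon))^{O(r)}$ operations.*

*Proof* Compute the point $E_0\in\mathcal A$ of least Frobenius norm. If $E_0=0$ or $\mathcal A$ is a point, we are done. Otherwise scale so that $|E_0|=1$. By (7), $1/\sqrt r\le\psi^*\le\sqrt m$.

Let $\delta=\epsilon/3$ and $\mathcal G=\{E\in\mathcal A:\Psi_1(E)\le(1+\delta)\psi^*\}$. On $\mathcal A$ we have $|E-E_0|\le|E|$, so by (7) the set $\mathcal G$ lies in the ball of radius $2\sqrt{rm}$ around $E_0$. Also by (7), it contains a ball of $\mathcal A$ of radius $\delta/\sqrt{rm}$ around a minimizer.

Run the ellipsoid method in $\mathcal A$, starting from the larger ball. At a center $\bar E$, Proposition 1 supplies a linear function $f(E)=u'E\chi$ such that $f\le\Psi_1$ everywhere and $f(\bar E)\ge(1-\delta)\Psi_1(\bar E)$. Record the value $f(\bar E)$. Stop if $f$ is constant on $\mathcal A$, and otherwise keep the half ellipsoid on which $f\le f(\bar E)$.

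Each step multiplies the volume by at most $e^{-1/(2rn+2)}$. Hence within $O(n^2\log(m/\delta))$ steps the method stops or discards a point of $\mathcal G$. In either event, at that step $f(\bar E)\le f(E)\le(1+\delta)\psi^*$ for some $E\in\mathcal G$. The center with the smallest recorded value therefore satisfies
$$\Psi_1(\bar E)\le\frac{1+\delta}{1-\delta}\,\psi^*\le(1+\epsilon)\psi^*.\qquad\square$$

The method is also polynomial in the bit model when the data are rational and $r$ is fixed. Renegar's procedure then runs in polynomial time, so the bisection on $\tau$, after a rational scaling, evaluates $\psi_T$ to any precision in polynomial time. A convex function that can be evaluated in this way can be minimized over a ball, to any precision, in polynomial time [10, Theorem 4.3.13].

For arbitrary matrices $E$, an exponent $o(r)$ in the bit model would contradict the Exponential Time Hypothesis, already for scalar blocks [7, Theorem 4.3]. We do not claim this lower bound for the systems considered next.

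## 4 Robust Filtering

**Assumption 1** *$G\ne0$, the pair $(F,H)$ is detectable, and $(F,G)$ has no uncontrollable eigenvalue on the unit circle.*

The last two conditions are the usual ones for the existence of a stable steady state KF. They hold for every controllable and observable system, and $F$ need not be stable.

**Theorem 1** *For every system (1)–(2) and every horizon $T$, the following can be computed deterministically, with $\bar T=T$:*

*(a) an $\epsilon$-optimal filter for (P), in $(\bar T+\log(1/\epsilon))^{O(r)}$ operations;*

*(b) an $\epsilon$-optimal filter for (P), in $O(\epsilon^{-7(r-1)/4}\,\bar T^{3/2}\log(\bar T/\epsilon))$ operations;*

*(c) an $\epsilon$-optimal filter for (SDR-P), in $O(\bar T^{3/2}\log(\bar T/\epsilon))$ operations.*

*Under Assumption 1 there is an integer $S=O(\log(1/\epsilon))$, depending only on $\epsilon$ and the system, such that all three bounds hold with*
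$$\bar T=\min\{T,S\}.$$
*For $T\ge S$ each algorithm then returns the coefficients of one rolling horizon filter, given by (13) below. This filter does not depend on $T$, is $\epsilon$-optimal at every $T\ge S$, and runs in $O(S)$ operations per time step.*

The second half of the theorem uses a stable observer gain and two constants, defined in Sect. 4.1. They depend only on $(F,G,H,B)$ and are fixed once for the system. Parts (b) and (c) with $\bar T=T$ follow from standard interior point techniques. The main contributions are part (a) and the removal of $T$. The proof is completed in Sect. 4.2, and Assumption 1 is in force for the lemmas and theorems leading to it.

### 4.1 Exponential Forgetting

If $Fx=zx$ with $z\neq0$, then $HFx=zHx$. Hence $(F,HF)$ is detectable, and there is a gain $J$ for which $\Phi=(I-JH)F$ has spectral radius less than one. A steady state KF gain is one choice. Define the observer
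$$\xi_0=0,\qquad\xi_t=\Phi\xi_{t-1}+Jy_t,$$
and fix a finite constant

$$\beta\ge\sup_{t\ge0}\Big\{\sum_{k<t}\big(\|\Phi^kJ\|+\|\Phi^k(I-JH)G\|\big)+\sum_i\|\Phi^tB_i\|\Big\}. \tag{8}$$

Since $x_t-\xi_t=\Phi(x_{t-1}-\xi_{t-1})+(I-JH)Ga_t-Jv_t$, we have $\|x_t-\xi_t\|\le\beta$ for all $t$.

For an adjoint trajectory and $0\le s\le T$, let

$$V_s=\sum_{k=s}^{T-1}\big(|\ell_k|+|(\lambda_k-\ell_kH)G|\big)+\sum_i|\lambda_TB_i|,\qquad W_s=\sum_{k=s}^T|\lambda_k|. \tag{9}$$

To *switch at $s$* means to keep $\lambda_0$ and $\ell_0,\dots,\ell_{s-1}$, and to use the feedback $\ell_k=\lambda_kJ$ for $k\ge s$. The new trajectory has $\lambda_k=\lambda_s\Phi^{k-s}$ for $k\ge s$. Switching leaves $V_0-V_s$ unchanged, and by (8) the new tail cost satisfies

$$V_s^{\rm new}\le\beta|\lambda_s|. \tag{10}$$

Switching at $0$ shows that the optimal values of (P) and (SDR-P) are at most $\beta$.

**Lemma 3** *There is a constant $\kappa\ge2$, depending only on the system, such that every adjoint trajectory satisfies $W_s\le\kappa(|\lambda_s|+V_s)$ for $0\le s\le T$.*

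*Proof* By pole placement and Assumption 1, there is a matrix $M$ for which $\Gamma=F+GM$ has no eigenvalue on the unit circle. Equation (3) becomes
$$\lambda_{k+1}=\lambda_k\Gamma+e_k,\qquad e_k=-\ell_kH\Gamma-(\lambda_k-\ell_kH)GM.$$
With $c_1=\max\{1,\|H\Gamma\|,\|M\|,\|B^{-1}\|\}$ we have $|\lambda_T|+\sum_{k=s}^{T-1}|e_k|\le c_1V_s$.

Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $\Gamma$ for the eigenvalues inside and outside the unit circle. For $i\ge0$ put $\Gamma_i^-=\Gamma^i\Pi_-$ and $\Gamma_i^+=\Gamma^{-i}\Pi_+$, where the inverse is taken on the range of $\Pi_+$. The sum $c_2=\sum_{i\ge0}(\|\Gamma_i^-\|+\|\Gamma_i^+\|)$ is finite. Solving forward for $\lambda_k\Pi_-$ and backward for $\lambda_k\Pi_+$ gives
$$\lambda_k=\lambda_s\Gamma^-_{k-s}+\sum_{j=s}^{k-1}e_j\Gamma^-_{k-1-j}+\lambda_T\Gamma^+_{T-k}-\sum_{j=k}^{T-1}e_j\Gamma^+_{j+1-k}.$$
Summing the norms over $s\le k\le T$ yields $W_s\le c_2(|\lambda_s|+c_1V_s)$. Any $\kappa\ge\max\{2,c_1c_2\}$ will do. □

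From now on let

$$\gamma=\kappa(1+\beta),\qquad\theta=\sqrt{1-1/\gamma}. \tag{11}$$

The next lemma turns a bound on the cost to go into geometric decay. This argument is familiar from receding horizon control with additive costs [11].

**Lemma 4** *Consider finitely many adjoint trajectories, indexed by $j$, with $\sum_j|\lambda_0^j|\le1$. Suppose that, for each $s$, switching all of them at $s$ does not decrease $\sum_jV_0^j$. Then, for $0\le s\le T$,*
$$\sum_j|\lambda_s^j|\le\gamma\theta^{2s},\qquad\sum_jV_s^j\le\beta\gamma\theta^{2s}.$$

*Proof* Write $\bar\lambda_s$, $\bar V_s$ and $\bar W_s$ for the sums over $j$ of $|\lambda_s^j|$, $V_s^j$ and $W_s^j$. The hypothesis and (10) give $\bar V_s\le\beta\bar\lambda_s$. Lemma 3 then gives $\bar W_s\le\gamma\bar\lambda_s$. Hence $\bar W_0\le\gamma$ and $\bar W_{s+1}=\bar W_s-\bar\lambda_s\le\theta^2\bar W_s$. Both claims follow from $\bar\lambda_s\le\bar W_s$. □

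Lemma 4 does not apply to each direction separately, since an optimal filter need not be optimal in any single direction. We apply it to an average over the worst case directions. A Pythagorean inequality then transfers the decay to all directions.

**Theorem 2** *Under Assumption 1, every optimal solution $L$ of (P) or of (SDR-P), for every horizon $T$, satisfies*
$$\|L_s\|\le\beta\sqrt{2\gamma}\,\theta^s\quad(0\le s<T),\qquad\|\Lambda_s\|\le4\gamma^{5/2}\theta^s\quad(0\le s\le T).$$

*Proof* Let $d=1$ for (P) and $d=r$ for (SDR-P), and let $\psi\le\beta$ be the optimal value. For $U\in\mathbb R^{d\times r}$, denote by $V_s(U)$ and $W_s(U)$ the quantities (9) of the trajectory $(U\Lambda_k,UL_k)$. By Lemma 1, $\psi=\max_{|U|=1}V_0(U)$.

*Step 1: decay on average.* The function $V_0(U)$ is convex in the filter and continuous in $U$, and the unit sphere is compact. The subdifferential of the maximum is therefore the convex hull of the subdifferentials at the maximizers [13, Theorem VI.4.4.2]. At $L$ it contains zero. Consequently there are finitely many $U_j$ with $|U_j|=1$ and $V_0(U_j)=\psi$, and weights $\nu_j\ge0$ with sum one, such that $L$ minimizes $\sum_j\nu_jV_0(U_j)$ over all filters.

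Switching all the trajectories $(\nu_jU_j\Lambda_k,\nu_jU_jL_k)$ at $s$ amounts to switching $(\Lambda_k,L_k)$ at $s$, which produces another filter. Lemma 4 thus applies, and gives
$$\sum_j\nu_jV_s(U_j)\le\beta\gamma\theta^{2s}.$$

*Step 2: decay in every direction.* Fix $s$. Both $f=V_0-V_s$ and $g=V_s$ are seminorms on $\mathbb R^{d\times r}$. Let $f^*$ and $g^*$ be their maxima on the unit sphere. For any $X,Y$, the triangle inequality and the parallelogram law give
$$f(X)+g(Y)\le\tfrac12\big(V_0(X+Y)+V_0(X-Y)\big)\le\psi\sqrt{|X|^2+|Y|^2}.$$
Choose $X$ and $Y$ along maximizers of $f$ and $g$, with $|X|=f^*$ and $|Y|=g^*$. This yields

$$(f^*)^2+(g^*)^2\le\psi^2. \tag{12}$$

By Step 1, $f^*\ge\sum_j\nu_jf(U_j)\ge\psi-\beta\gamma\theta^{2s}$. Therefore
$$(g^*)^2\le(\psi-f^*)(\psi+f^*)\le2\beta^2\gamma\theta^{2s}.$$
So $V_s(U)\le\beta\sqrt{2\gamma}\,\theta^s$ whenever $|U|=1$. Since $|UL_s|\le V_s(U)$, the first claim follows.

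*Step 3: decay of $\Lambda_s$.* Let $|U|=1$. Lemma 3 gives $W_0(U)\le\gamma$ and $|U\Lambda_s|\ge W_s(U)/\kappa-V_s(U)$. Since $\kappa\le\gamma$,
$$W_{s+1}(U)=W_s(U)-|U\Lambda_s|\le\theta^2W_s(U)+\beta\sqrt{2\gamma}\,\theta^s.$$
We have $\theta\ge1/\sqrt2$, $1-\theta\ge1/(2\gamma)$ and $\beta\le\gamma$. Hence $\beta\sqrt{2\gamma}\le4\gamma^{5/2}\theta(1-\theta)$, and induction gives $W_s(U)\le4\gamma^{5/2}\theta^s$. The second claim follows from $|U\Lambda_s|\le W_s(U)$. □

### 4.2 Rolling Horizon

Fix either (P) or (SDR-P), and denote its optimal value at horizon $T$ by $\psi_T^*$. The *window problem* is the same problem with horizon $S\ge1$ and with the single initial block $B=\beta I$. Denote its objective by $\varphi_S$ and its optimal value by $\varphi_S^*$. Any $L=(L_0,\dots,L_{S-1})$ defines the rolling horizon filter

$$\hat x_T=\Lambda_S\,\xi_{T-S}+\sum_{k=0}^{S-1}L_ky_{T-k},\qquad T\ge S. \tag{13}$$

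Summarizing old data by an auxiliary estimator is standard in moving horizon estimation [16]. Theorem 2 bounds the resulting loss in worst case error.

**Proposition 3** *Let Assumption 1 hold and let $T\ge S$. The objective value of (13) at horizon $T$ is at most $\varphi_S(L)$. Moreover,*
$$\sigma\le\psi_T^*\le\varphi_S^*\le\psi_T^*+4\beta\gamma^{5/2}\theta^S,\qquad\text{where }\ \sigma=\frac{\|G\|}{\max\{1,\|HG\|\}}>0.$$

*Proof* By Lemma 1,
$$\varphi_S(L)=\max_{|U|=1}\Big\{\sum_{k<S}\big(|UL_k|+|U(\Lambda_k-L_kH)G|\big)+\beta|U\Lambda_S|\Big\}.$$
For $k\ge S$ the coefficient of $y_{T-k}$ in (13) is $\Lambda_S\Phi^{k-S}J$. Thus (13) is the filter obtained by switching at $S$. The first claim, and with it $\psi_T^*\le\varphi_S^*$, follows from (10).

Conversely, insert the first $S$ coefficients of an optimal filter for horizon $T$ into $\varphi_S$. The value is at most $\psi_T^*+\beta\|\Lambda_S\|$, and Theorem 2 bounds the last term.

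Finally, $G=(I-L_0H)G+L_0HG$ for every filter. Hence
$$|UG|\le\max\{1,\|HG\|\}\,\big(|U(I-L_0H)G|+|UL_0|\big).$$
Maximizing over $U$ gives $\psi_T^*\ge\sigma$. □

We choose the window length

$$S=\Big\lceil2\gamma\ln\frac{12\beta\gamma^{5/2}}{\sigma\epsilon}\Big\rceil. \tag{14}$$

Since $\theta\le e^{-1/(2\gamma)}$, this ensures $4\beta\gamma^{5/2}\theta^S\le\sigma\epsilon/3$.

**Algorithm 1** *Rolling horizon robust filter*

1. Choose $S$ by (14).
2. Compute an $(\epsilon/3)$-optimal solution $L$ of the window problem, and its matrix $\Lambda_S$.
3. At each time $T\ge S$, update the delayed observer $\xi_{T-S}$ and output (13).

*Proof of Theorem 1* For $\bar T=T$, part (a) is Proposition 2 applied to $\mathcal A=\{E(L)\}$. The filter is read from the blocks (5). Parts (b) and (c) are proved in Appendix A. None of these uses Assumption 1.

Now let Assumption 1 hold. For $T<S$ there is nothing more to prove. For $T\ge S$ use Algorithm 1. Its second step is an instance with horizon $S$, so it has the stated cost with $\bar T=S$. By Proposition 3 and (14), the objective value of (13) at every $T\ge S$ is at most
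$$(1+\epsilon/3)\varphi_S^*\le(1+\epsilon/3)^2\psi_T^*\le(1+\epsilon)\psi_T^*.$$
Evaluating (13) takes $O(S)$ operations. □

**Corollary 1** *Under Assumption 1, a filter that is $\epsilon$-optimal for (P) at every time $T\ge1$ can be designed in $(\log(1/\epsilon))^{O(r)}$ operations in total. Problem (SDR-P) can be solved for any horizon in $O(\log^{5/2}(1/\epsilon))$ operations. For both problems $\psi_T^*$ converges at rate $O(\theta^T)$. The constant factors depend on the system.*

*Proof* For the first claim, solve the horizons $T<S$ one by one and use Algorithm 1 for the rest. The second claim is Theorem 1(c). For the third, Proposition 3 places all $\psi_T^*$ with $T\ge S$ in one interval of length $4\beta\gamma^{5/2}\theta^S$, for every $S\ge1$. □

### 4.3 Set-Valued Estimation and Nonlinear Filters

Let $\rho_T$ be the infimum of the worst case error at time $T$ over all functions of $y_1,\dots,y_T$, linear or not. For $T\ge S$, consider the trajectories of (1) on $[T-S,T]$ that start within $\beta$ of $\xi_{T-S}$, obey the noise bounds, and produce the last $S$ observed outputs. Let $\mathcal C_T$ be the set of their final states. It is compact and contains the true state, and the size of its description does not depend on $T$.

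**Theorem 3** *Let Assumption 1 hold and let $S$ be given by (14). For every $T\ge S$ and every admissible output sequence, the smallest ball containing $\mathcal C_T$ has radius at most $(1+\epsilon)\rho_T$. Its center therefore has worst case error within $1+\epsilon$ of that of any filter.*

*Proof* First, $\rho_T\ge\sigma$. Choose $a$ with $\|a\|=1/\max\{1,\|HG\|\}$ and $\|Ga\|=\sigma$. Set $a_T=\pm a$ and $v_T=\mp HGa$, with all other uncertain vectors zero. Both choices give zero output, and their final states are $2\sigma$ apart.

Let the smallest ball have center $c$ and radius $\rho>0$. Then $c=\sum_j\nu_j\bar x^j$ is a convex combination of finitely many points $\bar x^j\in\mathcal C_T$ at distance $\rho$ from $c$. The row vectors $u_j=\nu_j(\bar x^j-c)'/\rho$ satisfy
$$\sum_ju_j=0,\qquad\sum_j|u_j|=1,\qquad\sum_ju_j\bar x^j=\rho.$$

Let $\Theta$ be the maximum of $\sum_ju_jx_T^j$ over tuples of trajectories of (1)–(2) on $[0,T]$ whose outputs all equal one free sequence $\tilde y$. For any filter $\hat x$, the objective equals $\sum_ju_j(x_T^j-\hat x(\tilde y))$. Hence $\Theta\le\rho_T$.

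This maximization is a convex program. Zero noise is feasible and interior to the noise bounds, so Lagrange duality holds and the dual optimum is attained. Attach multipliers $\ell_k^j$ to the constraints $y^j_{T-k}=\tilde y_{T-k}$. By (4), the dual minimizes $\sum_jV_0^j$ over adjoint trajectories with $\lambda_0^j=u_j$ and $\sum_j\ell_k^j=0$ for all $k$. Such trajectories have $\sum_j\lambda_k^j=0$ for all $k$, so switching all of them preserves the constraints. Lemma 4 therefore applies to a dual optimal solution.

Apply (4) with $s=S$ to window trajectories ending at the points $\bar x^j$, and sum over $j$. Their common outputs cancel, and $\sum_j\lambda_S^j\xi_{T-S}=0$. We obtain
$$\rho\le\beta\sum_j|\lambda_S^j|+\sum_j(V_0^j-V_S^j)\le\beta\gamma\theta^{2S}+\Theta\le\epsilon\sigma+\rho_T\le(1+\epsilon)\rho_T.\qquad\square$$

Theorem 3 bounds the window length only. We do not claim a polylogarithmic cost for computing the center.

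## 5 The Tracking Problem and Other Examples

In the planar tracking model of [21, Sect. 5], acceleration drives position and velocity, and position is measured. This system is controllable and observable, so all of our results apply. Corollary 1 proves the convergence to a steady state error that was observed there numerically. The relaxation was numerically tight in that example. The next proposition shows that in general it can select a poor filter. The construction uses the classical gap example for the constant $2/\pi$ (see [2]).

**Proposition 4** *For every $\rho>\sqrt{2/\pi}$ there is a system satisfying Assumption 1, with dimensions depending on $\rho$, such that every optimal solution $L$ of (SDR-P) at $T=1$ has $\min\psi_1<\rho\,\psi_1(L)$.*

*Proof* If $g$ is uniform on the unit sphere of $\mathbb R^k$ and $\|u\|=1$, then $\sqrt k\,\mathbb E|g'u|\to\sqrt{2/\pi}$ as $k\to\infty$. Fix $k$ for which this quantity is below $\rho$. Let $Z=[g_1,\dots,g_N]$ consist of many independent uniformly random orthogonal $k\times k$ matrices. Then $ZZ'=(N/k)I$. The law of large numbers holds uniformly in $u$, because the summands below are Lipschitz. So some realization satisfies
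$$z:=\max_{\|u\|=1}\sum_j|g_j'u|<\rho b,\qquad b:=N/\sqrt k.$$
Choose $a$ with $z/\rho<a<b$. For $0<\eta<1$ and $r=k+N$, let
$$F=\begin{bmatrix}I&0\\0&\eta I\end{bmatrix},\quad G=\eta^3I,\quad H=\begin{bmatrix}I/a&0\\I/\eta&Z/\eta^2\end{bmatrix},\quad B=\begin{bmatrix}bI&0\\0&I\end{bmatrix}.$$
The first $k$ columns of $B$ form one block, and each other column is a separate block. Assumption 1 holds.

Write $L_0=[aX,\eta Y]$ with $X,Y\in\mathbb R^{r\times k}$, and let $\Pi=[I;0]\in\mathbb R^{r\times k}$. The blocks (5) are affine in $(X,Y)$, with coefficients polynomial in $\eta$. At $\eta=0$ they are
$$b(\Pi-X-Y),\qquad-Yg_j\quad(1\le j\le N),\qquad0,\qquad-[aX,0].$$
The linear part of this map is injective. Hence optimal solutions of (SDR-P) stay bounded as $\eta\to0$, and their limit points are optimal at $\eta=0$.

At $\eta=0$ put $\alpha=\operatorname{Tr}(\Pi'X)/k$ and $\zeta=\operatorname{Tr}(\Pi'Y)/k$. Every $k\times k$ matrix $M$ satisfies $|M|\ge|\operatorname{Tr}M|/\sqrt k$ and $\sum_j\|Mg_j\|\ge|\sum_jg_j'Mg_j|=(N/k)|\operatorname{Tr}M|$. Taking $U=\Pi'/\sqrt k$, padded with zero rows, in (6) gives
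$$\psi_1^{SDP}\ge b|1-\alpha-\zeta|+b|\zeta|+a|\alpha|\ge a+(b-a)|1-\alpha|.$$
The choice $(X,Y)=(\Pi,0)$ has relaxed value $a$. Thus every optimal solution of the relaxation has $\alpha=1$, and its true error is at least $a\|X\|\ge a$. On the other hand, $(X,Y)=(0,\Pi)$ has true error $z<\rho a$. The claim follows for small $\eta$ by continuity. □

*Forgetting cannot be faster than geometric.* Consider the system
$$x_t^1=3a_t,\qquad x_t^2=x_{t-1}^1,\qquad y_t=x_t^1-\tfrac12x_t^2+v_t,$$
with both initial coordinates in $[-2,2]$. It satisfies Assumption 1. The filter $\hat x_t^1=y_t+\frac12\hat x_{t-1}^1$, $\hat x_t^2=\hat x_{t-1}^1$ has error at most $2\sqrt2$. For $1\le S<T$, the trajectory with $x^1_{T-S+i}=2+2^{-i}$ for $0\le i\le S$ and $v_t=-1$ has zero output in the last $S$ steps, and so does its negative. Any filter that depends only on these outputs therefore has error at least $2\sqrt2\,(1+2^{-S-1})$.

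*The unit circle condition cannot be dropped from Theorem 2.* Take $F=\operatorname{Diag}(1,0)$, $G=[0;1]$ and $H=[1,0]$, with both initial coordinates in $[-1,1]$. Both states $\pm(1,1)$ are consistent with zero output, so $L=0$ is optimal for (P). For this filter $\Lambda_s=F^s$ does not decay.

## 6 Summary

For fixed dimensions, the optimal robust linear filter can be approximated within $1+\epsilon$ in time polynomial in the horizon and in $\log(1/\epsilon)$. Under Assumption 1 every optimal filter forgets exponentially fast, so one window problem of length $O(\log(1/\epsilon))$ serves all larger horizons.

These are complexity results. The constants in (14) are not optimized, and part (a) of Theorem 1 relies on a real algebraic decision procedure. Parts (b) and (c) use only interior point iterations. We have not treated the mixed probabilistic and bounded noise model of [21]. We also leave open whether, under Assumption 1, the exponent of $\log(1/\epsilon)$ for (P) can be made independent of $r$.

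## Appendix A Interior point implementation

We prove parts (b) and (c) of Theorem 1 with $\bar T=T$, for an arbitrary system.

We use the following bound for the barrier method [19, Theorem 2.4.1]. Let $\mathcal D$ be a bounded convex domain with a $\vartheta$-self-concordant barrier. Suppose that $w_0\in\mathcal D$ and $0<\varsigma\le1$ satisfy $w_0-\varsigma(w-w_0)\in\overline{\mathcal D}$ for all $w\in\mathcal D$. Then, starting from $w_0$, a linear function is minimized to within $\delta$ times its range on $\mathcal D$ in $O(\sqrt\vartheta\log(\vartheta/(\varsigma\delta)))$ Newton steps.

**Formulations.** The matrices $L_k$ and $\Lambda_k$ are variables, linked by (3) and $\Lambda_0=I$. The $A_i$ denote the blocks (5).

By semidefinite duality [21, Sect. 4], $(\psi_T^{SDP})^2$ is the least value of $\sum_i\mu_i$ subject to $\operatorname{Diag}(\mu_iI)\succeq E'E$. For positive $\mu$ this constraint is equivalent to $\sum_iA_iA_i'/\mu_i\preceq I$. After rescaling $\mu$ and taking Schur complements, (SDR-P) becomes the minimization of $\tau$ subject to

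$$\begin{bmatrix}\mu_iI&A_i'\\A_i&X_i\end{bmatrix}\succeq0\quad(1\le i\le m),\qquad\sum_i\mu_i\le\tau,\qquad\sum_iX_i\preceq\tau I. \tag{15}$$

For (P), let $\mathcal U$ be a set of $N=O(\epsilon^{-(r-1)/2})$ unit vectors such that every unit vector is within $\sqrt{\epsilon/2}$ of $\mathcal U$. A normalized grid on the boundary of the cube has this property. Then $\max_{u\in\mathcal U}u'z\ge(1-\epsilon/4)\|z\|$ for all $z$. We minimize $\tau$ subject to

$$\begin{bmatrix}\mu_{iu}I&A_i'u\\u'A_i&\mu_{iu}\end{bmatrix}\succeq0\quad(1\le i\le m,\ u\in\mathcal U),\qquad\sum_i\mu_{iu}\le\tau\quad(u\in\mathcal U). \tag{16}$$

For fixed $L$, the least $\tau$ in (16) lies between $(1-\epsilon/4)\psi_T(L)$ and $\psi_T(L)$. Since $(1+\epsilon/2)/(1-\epsilon/4)\le1+\epsilon$, it suffices to solve (15) or (16) within a factor $1+\epsilon/2$. For (15) we set $N=1$.

**Starting point.** Minimizing $|E(L)|^2$ is a linear-quadratic control problem, which a Riccati recursion solves in $O(T)$ operations. Let $L^0$ be its solution and $\omega=|E(L^0)|$. If $\omega=0$ we are done. Otherwise, by (7), the optimal values of (15) and (16) lie in $[\omega/(2\sqrt r),\sqrt m\,\omega]$.

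Add the constraint $\tau\le4m\omega$. By (7) the feasible set is now bounded. Start from
$$L=L^0,\qquad\mu_i=\mu_{iu}=2\omega,\qquad X_i=2\omega I,\qquad\tau=3m\omega.$$
At this point every slack matrix is at least $\omega I$. On the whole feasible set every slack matrix is at most $8m\omega I$. The slacks are affine in the variables, so we may take $\varsigma=1/(8m)$.

**Number of iterations.** The log-determinant barrier has $\vartheta=O(NT)$. The range of $\tau$ is at most $4m\omega$, so $\delta=\epsilon/(16m\sqrt r)$ gives the required factor $1+\epsilon/2$. The method thus needs $O(\sqrt{NT}\log(T/\epsilon))$ Newton steps.

**Cost of an iteration.** As in [17], we treat each Newton step as a control problem with $T+1$ stages. The state of stage $k$ consists of $\Lambda_k$ and the partial sums, over earlier stages, of the sums in (15) or (16). The controls of stage $k<T$ are $L_k$ and the auxiliary variables of its two blocks. The controls of the last stage are $\tau$ and the auxiliary variables of the blocks $\Lambda_TB_i$.

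States and controls have dimension $O(N)$, and the dynamics are linear. The barrier is a sum of convex stage terms. For a fixed state, the controls of a stage are determined by its slack matrices, so the Hessian of each term is positive definite in the controls. A Riccati recursion therefore computes the Newton step in $O(N^3T)$ operations.

The total cost is $O(N^{7/2}T^{3/2}\log(T/\epsilon))$, which gives (b) and (c). □

## References

1. Abedor, J., Nagpal, K., Poolla, K.: A linear matrix inequality approach to peak-to-peak gain minimization. Int. J. Robust Nonlinear Control **6**, 899–927 (1996)
2. Alon, N., Naor, A.: Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput. **35**(4), 787–803 (2006)
3. Anderson, J., Doyle, J.C., Low, S., Matni, N.: System level synthesis. arXiv:1904.01634 (2019)
4. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robust Optimization. Princeton University Press (2009)
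5. Bertsekas, D., Rhodes, I.: Recursive state estimation for a set-membership description of uncertainty. IEEE Trans. Autom. Control **16**(2), 117–128 (1971)
6. Cong, Y., Wang, X., Zhou, X.: Stability of linear set-membership filters. arXiv:2203.13966 (2022)
7. Das, A., Froese, V., Grillo, M., Gupta, D., Hertrich, C., Logarajah, T.J., Loho, G., More, M., Stargalla, M.: Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes. arXiv:2608.24865 (2026)
8. Dong, S., Lee, Y.T., Ye, G.: A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. arXiv:2011.05365 (2020)
9. Ferrez, J.-A., Fukuda, K., Liebling, T.M.: Solving the fixed rank convex quadratic maximization in binary variables by a parallel zonotope construction algorithm. Eur. J. Oper. Res. **166**(1), 35–50 (2005)
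10. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
11. Grüne, L., Rantzer, A.: On the infinite horizon performance of receding horizon controllers. IEEE Trans. Autom. Control **53**(9), 2100–2111 (2008)
12. Gu, Y., Song, Z.: A faster small treewidth SDP solver. arXiv:2211.06033 (2022)
13. Hiriart-Urruty, J.-B., Lemaréchal, C.: Convex Analysis and Minimization Algorithms I. Springer (1993)
14. Nesterov, Y.: Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw. **9**, 141–160 (1998)
15. Newman, D.J.: Rational approximation to $|x|$. Michigan Math. J. **11**, 11–14 (1964)
16. Rao, C.V., Rawlings, J.B., Lee, J.H.: Constrained linear state estimation: a moving horizon approach. Automatica **37**(10), 1619–1628 (2001)
17. Rao, C.V., Wright, S.J., Rawlings, J.B.: Application of interior-point methods to model predictive control. J. Optim. Theory Appl. **99**(3), 723–757 (1998)
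18. Renegar, J.: On the computational complexity and geometry of the first-order theory of the reals, Part I. J. Symbolic Comput. **13**(3), 255–299 (1992)
19. Renegar, J.: A Mathematical View of Interior-Point Methods in Convex Optimization. SIAM (2001)
20. Schweppe, F.: Recursive state estimation: unknown but bounded errors and system inputs. IEEE Trans. Autom. Control **13**(1), 22–28 (1968)
21. Shtern, S., Ben-Tal, A.: A semi-definite programming approach for robust tracking. Math. Program. **156**, 615–656 (2016)
22. Vigneron, A.: Geometric optimization and sums of algebraic functions. ACM Trans. Algorithms **10**(1) (2014)
23. Voulgaris, P.G.: On optimal $\ell^\infty$ to $\ell^\infty$ filtering. Automatica **31**(3), 489–495 (1995)
24. Zhang, R.Y., Lavaei, J.: Sparse semidefinite programs with guaranteed near-linear time complexity via dualized clique tree conversion. arXiv:1710.03475 (2017)
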